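# Exponential Lower Bounds for Learning Symbolic NetKAT Automata with Few States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic NetKAT automata can describe a network with $n$-bit packets without listing the $2^n$ packets. Moeller, Ferreira, Lu, Foster and Silva gave an active learner for them that conjectures as few states as its observation table allows. They left open its query complexity and the best way to merge states. We show that, however states are merged, such a learner takes time $2^{\Omega(n)}$ in the worst case.

More generally, for each fixed $K\ge3$ we construct a class of three-state automata of size $\mathrm{poly}(n)$ on which every learner limited to $K$ states needs $2^{\Omega(n)}$ queries or a conjecture of size $2^{\Omega(n)}$. With $K+1$ states, the same class is learnable in polynomial time from $K$ equivalence queries. A second class of polynomial-size targets forces time $2^{\Omega(n/\log n)}$ on learners limited to polynomially many states. As in the original setting, the field order is fixed. The bounds hold for randomized learners and use no complexity assumptions.

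## 1 Introduction

Active automata learning builds a model of a system by asking questions about its behavior. Since Angluin's $L^\star$ [1], learners have usually added a state only when an observation demands one. For deterministic finite automata this costs nothing, because the automaton with the fewest states is unique and is also the smallest.

Moeller et al. [17] brought this approach to NetKAT, a language for packet-switched networks. Their first learner enumerates the packet space $\mathsf{Pk}$. Their symbolic learner, $\mathsf{NKL}^\star$, is designed to avoid doing so. It identifies states separately for each packet it has seen, merges them into as few global states as possible, and labels the transitions with decision diagrams called SPPs. They prove that it terminates and observe that different merges give SPPs of different sizes. The query complexity and the choice of merge are left to future work.

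One might hope that a good enough merging heuristic makes the learner polynomial, at least when the target has an automaton that is both state-minimal and small. This paper shows that no heuristic does. Any fixed limit of at least three states forces a worst-case cost of $|\mathsf{Pk}|^{\Omega(1)}$, even on small three-state targets.

The reason is that a transition has only one pass over the packet in which to choose the next state. Two states may suffice at every packet, while a small SPP cannot work out *which* two histories must be kept apart. It then has to keep apart every pair that might meet, and this is a graph coloring problem. We apply the idea to graphs that need many colors, although a random two-coloring almost never fails on a given edge.

Our contributions are as follows, where $n=\log_2|\mathsf{Pk}|$.

- **An encoding of graphs as NetKAT languages.** Every graph $G$ on a vertex set of size $2^{\Theta(n)}$ yields a language with a three-state automaton. Any automaton for it of size below $|\mathsf{Pk}|^{1/73}$ needs $\chi(G)+1$ states (Section 3).
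- **A strict hierarchy of learners.** For each fixed $K\ge 3$, a class of small three-state targets forces $K$-state learners to make $|\mathsf{Pk}|^{1/(300K)}$ queries or to conjecture an automaton of size $|\mathsf{Pk}|^{1/73}$. One more state makes that class easy. The case $K=3$ covers $\mathsf{NKL}^\star$ with any merging heuristic (Section 4).
- **A bound for larger state budgets.** For targets of size $\mathrm{poly}(n)$, learners with $\mathrm{poly}(n)$ states still need time $|\mathsf{Pk}|^{\Omega(1/\log n)}$ (Section 5).

The lemmas are proved in the appendix.

## 2 Background on Symbolic NetKAT Automata

A packet assigns a value to each of finitely many fields, which come in a fixed order. We omit $\mathsf{dup}$ and write a guarded string as a sequence of at least two packets.

### 2.1 Symbolic Packet Programs

A *Symbolic Packet Program* (SPP) [18] is a decision diagram for a set of pairs of packets $(\alpha,\beta)$. It visits the fields in order. At a node for field $f$, the values $(\alpha.f,\beta.f)$ determine the next node. A skipped field must have $\alpha.f=\beta.f$; otherwise the run moves to the leaf $\bot$. The pair is accepted if the run ends at $\top$.

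Cut the field order at any point. What a run does after the cut depends only on its current node and the remaining fields. This gives the following standard property of ordered diagrams (cf. [3]).

> **Splicing.** Suppose SPPs $\sigma$ and $\sigma'$ accept $(\alpha,\beta)$ and $(\alpha',\beta')$, respectively, and both runs are at the same node at the cut. Then $\sigma$ accepts the pair that agrees with $(\alpha,\beta)$ before the cut and with $(\alpha',\beta')$ after it.

A condition has *width* $W$ if it is decided by a layered deterministic automaton that reads the fields in order and has at most $W$ states per layer. Turning these states into nodes gives an SPP whose size is polynomial in $W$ and in the numbers of fields and values.

### 2.2 Symbolic Automata and State Merging

A *symbolic NetKAT automaton* (SNKA) has a finite set of states, a start state $s_0$, transition SPPs $\delta(s)(s')$, and observation SPPs $\varepsilon(s)$. The transitions leaving a state are pairwise disjoint.

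The *state after* a prefix $\pi_0\cdots\pi_i$ is reached from $s_0$ by following $(\pi_0,\pi_1),\dots,(\pi_{i-1},\pi_i)$. The string $\pi_0\cdots\pi_i\pi_{i+1}$ is accepted if this state $s$ exists and $\varepsilon(s)$ accepts $(\pi_i,\pi_{i+1})$. The *size* of an SNKA counts its states and the nodes, leaves and edges of its SPPs, with shared subdiagrams counted once.

Fix a language. Two prefixes ending in $\alpha$ are in the same *class at $\alpha$* if they have the same accepted continuations. A prefix with none is *dead*, and the others are *live*. If there are at most $k$ classes at every packet, number them at each $\alpha$, starting with the class of the one-packet prefix $\alpha$. Using the numbers as states gives a $k$-state SNKA of size $O(k^2|\mathsf{Pk}|^2)$. $\mathsf{NKL}^\star$ applies this merge to the classes it has distinguished [17, §6], so its conjectures have at most $k$ states.

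**Example 2.1.** This size bound is nearly attained. Take binary fields holding, in order, a counter $\mathsf{pc}<4$, a hint $h<m$, bits $z_0,\dots,z_{m-1}$, and an index $i<m$, where $m$ is a power of two. Consider the strings $\alpha'\alpha\beta\beta'$ with counters $0,1,2,3$ such that:

- $\alpha$ and $\beta$ have $h=0$;
- $\alpha'$ and $\beta'$ have $h=i$ and share $z,i$ with $\alpha$ and $\beta$, respectively;
- the selected bit $z_i$ of $\alpha$ equals that of $\beta$.

An automaton of size $\mathrm{poly}(m)$ with three states uses the hints to find the selected bits and stores the first one in its state. There are at most two classes at each packet, so two states $s_0,s$ also suffice.

The one-packet prefixes $\alpha$ and $\beta$ are dead, however. In a two-state automaton, $\delta(s)(s)$ must therefore accept $(\alpha,\beta)$ exactly when the selected bits agree. Its node after the $z$ fields then determines both bit vectors, up to complementing both. So it has $\Omega(2^{2m})=\Omega(|\mathsf{Pk}|^2/n^4)$ nodes.

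In this example a state-minimal learner is slow because its final answer must be large. The targets of Section 4 have state-minimal automata that are small.

## 3 Encoding Graphs as NetKAT Languages

From now on $m$ is a sufficiently large integer, $N=10m$, $\ell=m^2$, and $p$ is a prime in $[m^3,2m^3]$. Values come from $\mathbb F=\mathbb F_p$. The fields are, in order,

$$\mathsf{pc};\quad u_0,v_0,\dots,u_{m-1},v_{m-1};\quad t_1,\dots,t_N;\quad x_1,\dots,x_N;\quad y_1,\dots,y_N,$$

where each $x_j$ and $y_j$ is a *block* of three fields. Thus

$$|\mathsf{Pk}|=p^{72m+1},\qquad n=\Theta(m\log m),\qquad p^m\ge|\mathsf{Pk}|^{1/73}.$$

A *name* is a vector $w\in\mathbb F^m$, which we also read as a polynomial $w(X)$ of degree below $m$. Likewise, we read a block $(a_0,a_1,a_2)$ as $a_0+a_1Y+a_2Y^2$. Let $G$ be a simple graph on the names with at least one edge, and let $\chi(G)$ be its chromatic number.

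### 3.1 The Language of a Graph

A trace starts with a name, forgets it, and may later be asked which endpoint of an edge the name was.

**Definition 3.1.**

- An *entry* for a name $w$ is a sequence $\pi_0\cdots\pi_\ell$ with $\pi_i.\mathsf{pc}=i$ and all other fields constant, such that $u=w$ and, for every $j$, $x_j=y_j=(w(j),c_j,c'_j)$ for some $c_j,c'_j$.
- A *merge packet* for this entry is a packet $\beta$ with $\mathsf{pc}=\ell+1$, with $u,v,t$ zero, and with $x_j(w(j))=y_j(w(j))=c_j$ for every $j$.
- An *exit* from $\beta$ is a sequence $\gamma_0\cdots\gamma_N$ with $\gamma_j.\mathsf{pc}=\ell+2+j$ and all other fields constant. Its blocks are those of $\beta$, the pair $uv$ is an edge of $G$, at least $2m$ of the $t_j$ are nonzero, and
$$x_j-y_j=t_j\,(Y-u(j))(Y-v(j))\qquad(1\le j\le N).\tag{1}$$
We say that the exit *claims* $(u,v)$.

A *short trace* is a string $\pi_0\cdots\pi_\ell\,\beta\beta$. A *long trace* is a string $\pi_0\cdots\pi_\ell\,\beta\,\gamma_0\cdots\gamma_N\gamma_N$, which has $T=\ell+N+4$ packets. The language $\mathcal L_G$ consists of all short traces and the long traces whose claim satisfies $u=w$.

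If the $x$ and $y$ blocks of $\beta$ are equal, every name can reach $\beta$, but there is no exit. The first lemma says that when there is an exit, only two names can arrive.

**Lemma 3.2.** *If a long trace enters with $w$ and claims $(u,v)$, then $w\in\{u,v\}$.*

### 3.2 Automata from Partial Colorings

It is therefore enough to remember a color of $w$, provided the claimed edge has differently colored endpoints.

**Definition 3.3 (Key).** A *key* is a list $\kappa=(U_1,\dots,U_k)$ of sets of names, with $2\le k\le\ell$. It *separates* an edge $uv$ if both endpoints lie in $\bigcup_iU_i$ and no $U_i$ contains both.

**Lemma 3.4.** *Suppose the edge relation of $G$ and every $U_i$ have width at most $W$. There is an SNKA $\mathcal M(G,\kappa)$ with $k+1$ states and size $(pW)^{O(1)}$ that agrees with $\mathcal L_G$ on all strings, except possibly long traces whose claimed edge is not separated by $\kappa$.*

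### 3.3 How Many States Are Needed

If size is ignored, the answer does not depend on the graph.

**Lemma 3.5.** *The language $\mathcal L_G$ has at most three classes at each packet, and every SNKA for it has at least three states. The same holds for the language of $\mathcal M(G,\kappa)$ if $k=2$ and $\kappa$ separates some edge.*

The next lemma is the central step. A small SPP confuses merge packets that every name can reach with merge packets that have an exit.

**Lemma 3.6.** *Every SNKA with at most $\chi(G)$ states and size below $p^m$ disagrees with $\mathcal L_G$ on a string of at most $T$ packets.*

**Theorem 3.7.** *A state-minimal SNKA for $\mathcal L_G$ has three states, but every SNKA for $\mathcal L_G$ of size below $|\mathsf{Pk}|^{1/73}$ has at least $\chi(G)+1$. Conversely, $\chi(G)+1$ states and size $\mathrm{poly}(n)$ suffice if $\chi(G)\le\ell$ and both the edge relation and the classes of some optimal coloring have width $\mathrm{poly}(n)$.*

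*Proof.* The first claim follows from Lemma 3.5 and Section 2.2, and the second from Lemma 3.6. For the third, use the color classes as the key in Lemma 3.4. ∎

## 4 Learning with a Fixed Number of States

### 4.1 The SNKA Teacher

We use the teacher of [17]. A membership query asks about a string of any length. An equivalence query submits an SNKA, and the teacher either accepts it or returns a counterexample. The learner *succeeds* when a conjecture is accepted. It may be randomized and computationally unbounded, and it may know the class of possible targets.

**Definition 4.1.** A class of targets is *$(K,Q,S)$-hard* if the following holds for every learner whose conjectures on the class have at most $K$ states. For some target, and some teacher that returns counterexamples of minimum length, the probability of succeeding within $Q$ queries using only conjectures of size below $S$ is at most $1/2$.

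A learner must build its conjectures, so hardness gives a lower bound of $\Omega(\min(Q,S))$ on expected time.

Our teacher answers according to $\mathcal L_G$ for as long as the target allows, as in the certificate method [12, 14]. This works when a random key rarely fails on any one edge.

**Lemma 4.2.** *Suppose a random key $\kappa$ fails to separate each edge of $G$ with probability at most $\eta$. Then the automata $\mathcal M(G,\kappa)$ form a $(\chi(G),\,1/(2\eta),\,p^m)$-hard class.*

### 4.2 A Graph on the Cube

We use a discrete version of the Borsuk graph of Erdős and Hajnal [6]. Fix $2\le d<m$, and put $e=\lfloor m/d\rfloor$ and $r=(p^e-1)/2$. Identify $\mathbb F$ with the integers of absolute value at most $(p-1)/2$.

Read the first $de$ entries of a name $w$ as $d$ numbers in base $p$, most significant digit first, and ignore the rest. This maps the names onto the points $\bar w\in\{-r,\dots,r\}^d$. The graph $G_d$ joins $u$ and $v$ when

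$$\|\bar u\|_\infty=\|\bar v\|_\infty=r\qquad\text{and}\qquad\|\bar u+\bar v\|_\infty\le1.$$

We need two kinds of keys.

- For $1\le a\le r$, the key $\kappa_a$ has two sets. A name is in $U_1$ if it has a coordinate of absolute value at least $a$ and the first such coordinate is positive. Otherwise it is in $U_2$.
- The key $\kappa^\ast$ consists of the sets $\{w:\bar w_i\ge1\}$ for $1\le i\le d$, and the set of names with no positive coordinate.

**Lemma 4.3.**

1. *The edge relation of $G_d$ and the sets in these keys have width $p^{O(1)}$.*
2. *The key $\kappa^\ast$ separates every edge, and $\chi(G_d)=d+1$.*
3. *The key $\kappa_a$ separates an edge $uv$ unless $a=\max(|\bar u_i|,|\bar v_i|)$ for some $i$.*

### 4.3 The Hierarchy

**Theorem 4.4.** *For all sufficiently large $m$ and all $3\le K\le m$, there is a class of state-minimal three-state SNKAs of size $\mathrm{poly}(n)$ such that:*

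1. *the class is $\big(K,\ |\mathsf{Pk}|^{1/(300K)},\ |\mathsf{Pk}|^{1/73}\big)$-hard;*
2. *a deterministic learner whose conjectures have at most $K+1$ states learns the class in time $\mathrm{poly}(n)$, with at most $K$ equivalence queries and no membership queries.*

*Proof.* Let $d=K-1$, and take the targets $\mathcal M(G_d,\kappa_a)$ for $1\le a\le r$. They have polynomial size by Lemmas 3.4 and 4.3. Every $\kappa_a$ separates an edge between the points $\pm(r,0,\dots,0)$, so the targets are state-minimal by Lemma 3.5.

For (1), choose $a$ uniformly. By Lemma 4.3, Lemma 4.2 applies with $\chi(G_d)=K$ and $\eta=d/r$. Since $p\ge m^3$ and $e\ge m/(2d)$,

$$\frac1{2\eta}\ \ge\ \frac{p^e}{5m}\ \ge\ p^{e/2}\ \ge\ p^{m/(4K)}\ \ge\ |\mathsf{Pk}|^{1/(300K)}.$$

For (2), first conjecture $\mathcal M(G_d,\kappa^\ast)$, which has $K+1$ states and accepts $\mathcal L_{G_d}$. Any counterexample is a long trace claiming an edge that $\kappa_a$ does not separate. This leaves at most $d$ candidates for $a$, and the learner conjectures each in turn. The constructions in the appendix build all these automata in polynomial time. ∎

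**Corollary 4.5.** *On state-minimal three-state targets of size $\mathrm{poly}(n)$, $\mathsf{NKL}^\star$ takes time $|\mathsf{Pk}|^{\Omega(1)}$ in the worst case. This holds for every choice of merging map, every procedure for generalizing examples to SPPs, and any additional membership queries.*

*Proof.* Take $K=3$. The targets have at most three classes at each packet by Lemma 3.5, so all these variants conjecture at most three states. ∎

**Remark 4.6.** For these targets the bound is tight up to the constant in the exponent. Run the enumerating learner of [17, §4], and merge each of its conjectures as in Section 2.2. The conjectures have at most three states, shortest counterexamples have length $O(|\mathsf{Pk}|)$, and the total time is $|\mathsf{Pk}|^{O(1)}$.

## 5 Learning with Many States

The exponent in Theorem 4.4 decays like $1/K$. We can slow the decay to $1/\log K$ by moving from the cube to the Euclidean sphere and giving the targets more states.

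Let $m^2<K\le2^{m/200}$. Read names as integer vectors, with entries as in Section 4.2, and put

$$R=m^2,\qquad\theta=\sqrt{\frac{2\ln(4K)}m},\qquad\lambda=\frac m{72\ln(4K)}.$$

For large $m$ we have $\ln(4K)\le m/200$, so $\theta\le1/10$ and $\lambda>2.7$. The graph $B_K$ joins $u$ and $v$ when both have Euclidean norm within $\sqrt m/2$ of $R$ and $\|u+v\|\le3\theta R$. It has no loops, because $2R-\sqrt m>3\theta R$.

Concentration of measure shows that this graph needs many colors. For the keys we use the random caps of Karger, Motwani and Sudan [11].

**Lemma 5.1.** *The edge relation of $B_K$ has width $p^{O(1)}$, and $\chi(B_K)>K$. There is a random key, with $m^2$ sets of width $p^{O(1)}$, that fails to separate each edge with probability at most $m^{-\lambda}/2$.*

**Theorem 5.2.** *There is a constant $c>0$ such that, for all sufficiently large $m$ and all $m^2<K\le2^{m/200}$, some class of SNKAs with $m^2+1$ states and size $\mathrm{poly}(n)$ is $\big(K,\ |\mathsf{Pk}|^{c/\log K},\ |\mathsf{Pk}|^{1/73}\big)$-hard.*

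*In particular, a learner whose number of states is polynomial in $n$ and the target size takes worst-case time $2^{\Omega(n/\log n)}$ on targets of size $\mathrm{poly}(n)$.*

*Proof.* Apply Lemmas 3.4 and 4.2 to Lemma 5.1. Since $n=\Theta(m\log m)$, we have $m^\lambda=|\mathsf{Pk}|^{\Theta(1/\log K)}$. The bound on the target size does not depend on $K$, so for the last claim we may take $K=m^{O(1)}$. ∎

## 6 Practical Concerns

**The targets.** Our examples are synthetic, and their merge step can produce many packets from one. We also rely on the field order, which keeps $x_j$ far from $y_j$. The results make no prediction about the routing benchmarks of [17], and we have not optimized the constants.

**The state budget.** The bounds depend on limiting the number of states. With no limit, taking $K\approx2^{\sqrt n}$ in Theorem 5.2 gives only time $2^{\Omega(\sqrt n)}$. The fast learner in Theorem 4.4 is tailored to its class. It does show that a conjecture can be worth making even when it is known to have more states than the target needs.

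## 7 Related Work

**NetKAT automata.** SPPs and symbolic NetKAT automata come from KATch [18]. The closest work to ours is [17], which also proves that finding a smallest SPP consistent with given examples is NP-hard. That result concerns one computational step of a learner. Ours bounds the whole interaction, whatever computation is allowed between queries.

**Symbolic automata and OBDDs.** OBDDs with a known order are learnable in polynomial time [9], and Argyros and D'Antoni [2] build learners for symbolic finite automata from learners for their guards. A state-minimal symbolic finite automaton is unique up to the way its guards are written [5], so the choice of merge does not arise. Fisman, Frenkel and Zilles [8] study how the numbers of states and transitions and the sizes of guards behave in that model.

**Restricted hypotheses.** Pitt and Valiant [20] showed that restricting hypotheses can make learning computationally hard. Lemma 4.2 is a probabilistic form of the certificate argument of Hellerstein et al. [14] and Hegedűs [12]. Trade-offs between the number and size of equivalence queries are known for DNF [13].

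**Coloring.** Graph coloring underlies state minimization for incompletely specified machines [19] and for transition-based Rabin automata [4]. There it governs the minimum number of states. Here that minimum is always three, and coloring enters through the size of the labels. The proof of Lemma 3.6 adapts the fooling-set argument for equality [10]. Graphs of nearly antipodal points are classical [6], and Feige, Langberg and Schechtman [7] use spherical isoperimetry to bound the chromatic numbers of such graphs.

## 8 Conclusion

We encoded graphs in NetKAT languages so that small automata must color them. It follows that a learner with a fixed budget of at least three states needs time $|\mathsf{Pk}|^{\Omega(1)}$ on some small three-state targets, and that each further state can give an exponential saving. Two questions remain. We do not know the best exponent in Corollary 4.5, or whether polynomially many states still force time $2^{\Omega(n)}$.

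## A Omitted Proofs

### A.1 Properties of Graph Languages

**Proof of Lemma 3.2.** Evaluate (1) at $Y=w(j)$. The left side vanishes by the definition of a merge packet. So $(w-u)(w-v)\in\mathbb F[X]$ vanishes at every $j$ with $t_j\ne0$. These are at least $2m$ distinct points, and the degree is at most $2m-2$. The product is therefore zero, and so is one of its factors. ∎

**Proof of Lemma 3.4.** Let $\mathrm{col}(w)$ be the least $i$ with $w\in U_i$, or $k$ if there is none. The states are $s_0,1,\dots,k$. Each transition increases $\mathsf{pc}$ by one and, unless stated otherwise, preserves the state and all other fields. The step from $\mathsf{pc}=0$ is available only at $s_0$, and the other steps only at $1,\dots,k$.

- *From $\mathsf{pc}=i-1$, for $1\le i\le\ell$.* If $i\le N$, require that $x_i=y_i$ and that this block starts with $u(i)$. From $s_0$ or $k$, go to state $i$ if $i<k$ and $u\in U_i$, and to state $k$ otherwise.
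- *From $\mathsf{pc}=\ell$.* Set $u,v,t$ to zero. Replace each of the $2N$ blocks $(a,c,c')$, independently, by any block whose polynomial has value $c$ at $a$.
- *From $\mathsf{pc}=\ell+1$.* Give $u,v,t$ arbitrary values.
- *From $\mathsf{pc}=\ell+1+j$, for $1\le j\le N$.* Require the $j$th equation of (1).

Put $\varepsilon(s_0)=\bot$. The observation $\varepsilon(i)$ accepts the pairs $(\alpha,\alpha)$ of two kinds: those with $\mathsf{pc}=\ell+1$, and those with $\mathsf{pc}=\ell+N+2$ for which $uv$ is an edge, at least $2m$ of the $t_j$ are nonzero, and $u\in U_i$.

Every SPP first branches on $\mathsf{pc}$. The rest of it runs at most two tests of width $W$ and stores $O(1)$ elements of $\mathbb F$, namely running sums for $u(j)$ and $v(j)$, the value $t_j$, entries of blocks, or a counter. The size is therefore $(pW)^{O(1)}$.

The state after an entry for $w$ is $\mathrm{col}(w)$. So the automaton accepts exactly the short traces and the long traces with $u\in U_{\mathrm{col}(w)}$. Suppose $\kappa$ separates the claimed edge. By Lemma 3.2, $w$ is one of its endpoints, so $w\in U_{\mathrm{col}(w)}$. If $w=u$, the trace is accepted. If $w=v$, then $u\notin U_{\mathrm{col}(w)}$ and it is rejected. Both outcomes agree with $\mathcal L_G$. ∎

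**Proof of Lemma 3.5.** The dead prefixes at a packet $\alpha$ form at most one class. In $\mathcal L_G$, the continuations of a live prefix are determined by its last packet $\alpha$ and its entering name $w$. There are three cases.

- If $\alpha.\mathsf{pc}\ne\ell+1$, then $w=\alpha.u$, so there is at most one live class.
- If $\alpha$ is a merge packet without an exit, the only continuation is $\alpha$, so there is again one live class.
- If $\alpha$ is a merge packet with an exit, Lemma 3.2 leaves two possibilities for $w$.

In $\mathcal M(G,\kappa)$ with $k=2$, a live prefix ending at $\mathsf{pc}=0$ is a single packet. Every other live prefix leads to state $1$ or $2$. Thus both languages have at most three classes at each packet.

For the lower bound take an edge $uv$, separated by $\kappa$ in the second case. Let $\beta$ have $\mathsf{pc}=\ell+1$, blocks $x_j=(Y-u(j))(Y-v(j))$ and $y_j=0$, and zeros elsewhere. It is a merge packet for entries $P_u$ and $P_v$ with all $c_j=0$, and it has an exit claiming $(u,v)$ with all $t_j=1$.

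The strings $P_u\beta\beta$ and $P_v\beta\beta$ are accepted, while $\beta\beta$ is not. So the states after $P_u\beta$ and $P_v\beta$ exist and differ from $s_0$. The exit distinguishes them from each other. ∎

**Proof of Lemma 3.6.** Suppose $\mathcal H$ has at most $\chi(G)$ states, has size $S<p^m$, and agrees with $\mathcal L_G$ on all strings of at most $T$ packets.

Let $\mathcal A$ be the set of polynomials $A\in\mathbb F[X,Y]$ with $\deg_XA<8m$ and $\deg_YA\le2$, so that $|\mathcal A|=p^{24m}$. For a name $w$ put $A_w=A(X,w(X))$, which has degree below $10m$. Define:

- $P(w,A)$, the entry for $w$ with $v,t$ zero and $x_j=y_j=(w(j),A_w(j),0)$;
- $\beta(A,B)$, the packet with $\mathsf{pc}=\ell+1$, with $u,v,t$ zero, and with $x_j=A(j,Y)$ and $y_j=B(j,Y)$.

If $A_w=B_w$, then $P(w,A)=P(w,B)$, and $\beta(A,B)$ is a merge packet for this entry.

*Step 1: each $A$ colors the graph.* Put $\beta=\beta(A,A)$. For every name $w$, the string $P(w,A)\beta\beta$ is a short trace. So the state $s(w,A)$ after $P(w,A)\beta$ exists, and its observation accepts $(\beta,\beta)$. Since $\beta\beta\notin\mathcal L_G$, this state is not $s_0$. Hence $w\mapsto s(w,A)$ takes fewer than $\chi(G)$ values. Choose an edge $uv$, depending on $A$, with $s(u,A)=s(v,A)$.

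*Step 2: two polynomials look alike.* Cut the field order between $x_N$ and $y_1$. For $w\in\{u,v\}$, consider the last transition taken on $P(w,A)\beta(A,A)$, and let $\nu_w$ be the node of its accepting run at the cut. Associate with $A$ the tuple

$$(u,\ v,\ A_u,\ A_v,\ \nu_u,\ \nu_v).$$

There are at most $p^{2m}\cdot p^{20m}\cdot S^2<p^{24m}$ such tuples. So two distinct polynomials $A,B\in\mathcal A$ have the same one.

*Step 3: splice.* Let $w\in\{u,v\}$, and let $\alpha$ be the last packet of $P(w,A)=P(w,B)$. The accepting runs on $(\alpha,\beta(A,A))$ and $(\alpha,\beta(B,B))$ are both at $\nu_w$ at the cut. By splicing, the transition that accepts the first pair also accepts $(\alpha,\beta(A,B))$. Thus the state after $P(w,A)\beta(A,B)$ is $s(w,A)$. By Step 1, this state is the same for $w=u$ and $w=v$.

*Step 4: the spliced packet has an exit.* View $A-B$ as a nonzero polynomial in $Y$ over the integral domain $\mathbb F[X]$. It has degree at most two and the distinct roots $u(X)$ and $v(X)$. Hence

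$$A-B=C(X)\,(Y-u(X))(Y-v(X)).$$

Here $C\ne0$ is the coefficient of $Y^2$, so $\deg C<8m$. More than $2m$ of the $10m$ values $t_j=C(j)$ are therefore nonzero, and they satisfy (1). So $\beta(A,B)$ has an exit claiming $(u,v)$.

Complete $P(u,A)\beta(A,B)$ and $P(v,A)\beta(A,B)$ to long traces with this exit. The first is in $\mathcal L_G$ and the second is not. By Step 3, $\mathcal H$ treats them alike, which is a contradiction. ∎

### A.2 Lower Bounds for a Fixed Number of States

**Proof of Lemma 4.2.** Call a conjecture *small* if it has at most $\chi(G)$ states and size below $p^m$. For each small $\mathcal H$, fix a shortest string $c(\mathcal H)$ on which it differs from $\mathcal L_G$. By Lemma 3.6 this string exists and has at most $T$ packets.

The teacher returns $c(\mathcal H)$ whenever $\mathcal H$ is small and this string is a counterexample for the target. Otherwise it returns any shortest counterexample, or accepts if there is none. Every target agrees with $\mathcal L_G$ on strings of fewer than $T$ packets, so all returned counterexamples have minimum length.

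Let $Q=\lfloor1/(2\eta)\rfloor$ and fix the learner's random choices. Consider the *reference run*, in which membership queries are answered by $\mathcal L_G$ and each small conjecture receives $c(\mathcal H)$. Stop it after $Q$ queries, or just before the first conjecture that is not small. This run does not depend on $\kappa$, and it involves at most $Q$ strings.

By Lemma 3.4, the target differs from $\mathcal L_G$ on any fixed string with probability at most $\eta$. With probability at least $1/2$ it therefore agrees on all these strings. The real run then starts with the reference run, so the learner does not succeed within $Q$ queries using only small conjectures. Averaging over the learner's choices gives a key for which it does so with probability at most $1/2$. ∎

**Proof of Lemma 4.3.**

(1) Comparing a coordinate with a constant is a lexicographic comparison of digits. To test $|\bar u_i+\bar v_i|\le1$, keep the value $\sigma$ of the sum of the leading digits read so far. The next two digits replace it by $p\sigma+b$, where $|b|\le p-1$. Once $|\sigma|\ge2$, this stays true, so the test can reject. The coordinates occupy consecutive groups of digits, and the results combine with $O(1)$ further bits.

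(2) The sets of $\kappa^\ast$ cover all names. If $\bar u_i,\bar v_i\ge1$, then $\bar u_i+\bar v_i\ge2$. If neither point has a positive coordinate and $\|\bar u\|_\infty=r$, then $\bar u_i+\bar v_i\le-r\le-2$ for some $i$. So no set contains an edge, and $\chi(G_d)\le d+1$.

For the other direction we use the Lyusternik–Shnirel'man form of the Borsuk–Ulam theorem [16, Theorem 2.1.1]: *if $d$ closed sets cover the sphere $S^{d-1}$, one of them contains two antipodal points.* By radial projection, the same holds for the boundary of $[-r,r]^d$.

Given a $d$-coloring of the names, let $F_c$ be the set of boundary points within $\ell_\infty$-distance $1/2$ of some $\bar u$, where $u$ has color $c$ and $\|\bar u\|_\infty=r$. These sets are closed, and rounding shows that they cover the boundary. Some $F_c$ contains two antipodal points. The corresponding names $u,v$ have color $c$ and satisfy $\|\bar u+\bar v\|_\infty\le1$, so the coloring is not proper.

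(3) On an edge, $|\bar u_i|$ and $|\bar v_i|$ differ by at most one. Unless $a$ is their maximum, both or neither are at least $a$. If this holds for all $i$, the first coordinate of absolute value at least $a$ is the same for both points, and it exists because both have norm $r$. The two entries there are nonzero and their sum has absolute value at most one, so their signs differ. ∎

### A.3 Lower Bounds for Many States

**Proof of Lemma 5.1.** The edge relation is decided by keeping the running sums for $\|u\|^2$, $\|v\|^2$ and $\|u+v\|^2$. Each is at most $mp^2$, so the width is $p^{O(1)}$.

*Chromatic number.* For $F\subseteq S^{m-1}$, let $F_\rho$ be the set of points of the sphere within Euclidean distance $\rho$ of $F$. We use concentration of the uniform probability measure [15, Theorem 14.1.1]: *if $F$ has measure at least $1/2$, the complement of $F_\rho$ has measure at most $2\exp(-\rho^2m/2)$.*

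Take any $K$-coloring of the names. For each color, consider the closed set of unit vectors $z$ with $\|Rz-u\|\le\sqrt m/2$ for some name $u$ of that color. Rounding $Rz$ gives a name, since $R+1<p/2$, so these sets cover the sphere. One of them, $F$, has measure at least $1/K$.

Since $2\exp(-\theta^2m/2)=1/(2K)$, we can choose $\rho<\theta$ with $2\exp(-\rho^2m/2)<1/K$. The $\rho$-neighborhood of the complement of $F_\theta$ misses $F$. By concentration, that complement has measure below $1/2$. So $F_\theta$ meets $-F_\theta$, which gives $z,z'\in F$ with $\|z+z'\|\le2\theta$.

The corresponding names $u,v$ have the same color and norms within $\sqrt m/2$ of $R$. They also satisfy $\|u+v\|\le2\theta R+\sqrt m\le3\theta R$. Hence the coloring is not proper, and $\chi(B_K)>K$.

*The key.* Draw independent standard Gaussian vectors $g_1,\dots,g_{m^2}\in\mathbb R^m$. Let $h_i$ be $mg_i$ rounded to the nearest integer vector, let $\tau=\sqrt{\ln m}$, and put

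$$U_i=\{w:\langle h_i,w\rangle\ge\tau mR\}.$$

If some entry of some $g_i$ exceeds $m$ in absolute value, use empty sets instead. This has probability at most $2m^3\exp(-m^2/2)$. Otherwise the partial sums of $\langle h_i,w\rangle$ are integers of absolute value at most $m^3p$, so each $U_i$ has width $p^{O(1)}$.

Fix an edge $uv$, and consider the sets before this replacement. Put $Z_i(w)=\langle g_i,w\rangle/R$. For $w\in\{u,v\}$,

$$\left|\frac{\langle h_i,w\rangle}{mR}-Z_i(w)\right|\ \le\ \frac{\sqrt m\,\|w\|}{2mR}\ \le\ \frac14.$$

The key can fail in two ways.

- *An endpoint $w$ lies in no set.* The variable $Z_i(w)$ is a centered Gaussian with standard deviation at least $1-m^{-3/2}$. So
$$\Pr[w\in U_i]\ge\Pr[Z_i(w)\ge\tau+\tfrac14]\ge\Pr[\mathcal N(0,1)\ge\tau+1]=m^{-1/2-o(1)}\ge1/m.$$
Thus $w$ lies in no set with probability at most $(1-1/m)^{m^2}\le\exp(-m)$.
- *Both endpoints lie in one set $U_i$.* Then $Z_i(u)+Z_i(v)\ge2\tau-\frac12\ge\tau$. This sum is a centered Gaussian with standard deviation at most $3\theta$. For each $i$, the probability is at most $\exp(-\tau^2/(18\theta^2))=m^{-2\lambda}$.

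The total failure probability is at most

$$2m^3\exp(-m^2/2)+2\exp(-m)+m^{2-2\lambda}.$$

Since $K>m$, we have $m^\lambda\le\exp(m/72)$. Together with $\lambda>2.7$, this shows that each term is $o(m^{-\lambda})$, uniformly in $K$. The sum is therefore at most $m^{-\lambda}/2$ for large $m$. ∎
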